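# A Berry–Esseen Theorem for Local Fréchet Regression in Hilbert Space and Its Applications to Confidence Regions via RKHS Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Fréchet Regression (LFR) estimates conditional Fréchet means by kernel smoothing. For Hilbert space-valued responses, Iida, Shiraishi and Ogata proved that each one-dimensional projection of the estimator is asymptotically normal. Confidence regions require more, namely a normal approximation on balls. We prove such an approximation with the optimal error $(nh)^{-1/2}$ under a third moment, for every ball whose Gaussian probability is bounded away from zero. The classical bound of this order in Hilbert space needs six non-negligible covariance eigenvalues, whereas ours needs one. The restriction on the balls cannot be removed. Under a fourth moment, we deduce that a bootstrap confidence ball has coverage error $O((nh)^{-1/2}+nh^5)$, uniformly in the response space. An embedding into a reproducing kernel Hilbert space (RKHS) transfers the coverage guarantee to metric spaces.

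## 1. Introduction

Regression with responses such as curves, distributions or points of a manifold is commonly formulated through conditional Fréchet means. The LFR estimator of [Petersen and Müller (2019)] estimates them with the weights of local linear regression. Recent work gives asymptotically valid inference on Riemannian manifolds [Miyazaki and Im (2026)] and in general metric spaces [Kurisu et al. (2026)]. In a Hilbert space the estimator is linear, and weak limits for smoothers of this kind appear in [Jeon et al. (2022)].

Our starting point is [Iida, Shiraishi and Ogata (2025)], referred to below as [ISO]. Theorem 1 of [ISO] states that $\langle\hat l_\oplus(x),\omega\rangle$ is asymptotically normal for each fixed $\omega$. It gives no rate and does not control $\|\hat l_\oplus(x)-m_\oplus(x)\|$, on which a spherical confidence region depends.

Normal approximation on balls has a long history. For $N$ i.i.d. summands, [Yurinskii (1982)] obtained the order $N^{-1/2}$ with a constant depending on the covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. [Zalesskii, Sazonov and Ulyanov (1991)] made this dependence explicit through the factor $(\lambda_1\cdots\lambda_6)^{-1/2}$, which is unimprovable in general; see also [Senatov (1998)]. The order $N^{-1}$ for centred balls also requires several eigenvalues [Götze and Zaitsev (2014)]. In finite dimension one may instead use moments of the whitened summands [Bentkus (2003), Ling (2026), Zhilova (2026)]. Further bounds for balls are given in [Fang and Koike (2024), Chakraborty and Das (2026), Naumov et al. (2026)]. Conditions on several eigenvalues are awkward for kernel methods. For a wide Gaussian kernel on a surface in $\mathbb R^3$, only three eigenvalues are non-negligible.

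In this paper we show that these conditions are needed only for balls of small Gaussian probability. On all other balls, the Berry–Esseen bound holds with the spectrum entering only through the trace and the Hilbert–Schmidt norm. The summands need not be identically distributed, and the radius may be estimated from the same data. This yields a finite-sample strengthening of Theorem 1 of [ISO], together with confidence regions whose coverage error is bounded explicitly in $n$ and $h$.

The proof uses several earlier ideas. Non-degeneracy of a gradient as the source of the rate $N^{-1/2}$ is due to [Götze (1986)]; see also [Bentkus and Götze (1993)]. Conditioning on all but a frequency-dependent set of summands appears in [van Zwet (1984)], and reduction to random signs in [Bentkus and Götze (1997)]. Random thresholds for real-valued sums are treated in [Chen and Shao (2007)], and Gaussian comparison on balls in [Götze et al. (2019)]. What we add is that, near any level above a fixed quantile, the gradient is non-degenerate uniformly over spectra, and that this local property suffices for the optimal rate.

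Section 2 fixes notation. Section 3 contains the results in Hilbert space, and Section 4 those for RKHS embeddings. Section 5 treats manifolds, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Local Fréchet Regression

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R\times\Omega$, where $(\Omega,d)$ is a metric space. Fix $x\in\mathbb R$, a kernel $K$ and a bandwidth $h$. Put $K_h=h^{-1}K(\cdot/h)$ and
$$\hat\mu_j=\frac1n\sum_iK_h(X_i-x)(X_i-x)^j,\qquad w_i=\frac{K_h(X_i-x)\{\hat\mu_2-\hat\mu_1(X_i-x)\}}{n(\hat\mu_0\hat\mu_2-\hat\mu_1^2)}.$$
When the denominator vanishes, estimators and regions may be defined arbitrarily. Otherwise $\sum_iw_i=1$ and $\sum_iw_i(X_i-x)=0$.

**Definition 1** ([Petersen and Müller (2019)]). The Fréchet regression function and the LFR estimator are
$$m_\oplus(x)=\operatorname*{arg\,min}_{\omega\in\Omega}\mathrm E[d^2(Y,\omega)\mid X=x],\qquad \hat l_\oplus(x)=\operatorname*{arg\,min}_{\omega\in\Omega}\sum_iw_id^2(Y_i,\omega).$$

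If $\Omega$ is a Hilbert space and $\mathrm E\|Y\|^2<\infty$, expanding the squares gives $m_\oplus(x)=\mathrm E[Y\mid X=x]$ and $\hat l_\oplus(x)=\sum_iw_iY_i$.

## 3. Local Fréchet Regression on a Hilbert Space

All Hilbert spaces are real and separable, and balls are closed. Let $\xi_1,\dots,\xi_n$ be independent, centred, square-integrable elements of a Hilbert space $H$. Suppose that $S=\sum_i\xi_i$ has covariance operator $\Sigma\ne0$, and let $G\sim\mathcal N(0,\Sigma)$. With $\psi(u)=\min(u^2,u^3)$ and $a\in H$, define
$$\rho^2=\operatorname{tr}\Sigma+\|a\|^2,\qquad V^2=\|\Sigma\|_{HS}^2+\langle\Sigma a,a\rangle,\qquad L=\sum_i\mathrm E\,\psi\Big(\frac{\rho\|\xi_i\|}{V}\Big).\tag{3.1}$$
Then $V\le\rho^2$ and $2V^2\le\operatorname{Var}\|G-a\|^2\le4V^2$. The following inequality is the core of the paper.

**Proposition 1.** Let $\tau_i$ be centred elements of a second Hilbert space such that the pairs $(\xi_i,\tau_i)$ are independent. Let $T=\sum_i\tau_i$ and $\mathrm E\|T\|^2\le\delta$. Let $\Delta$ be any random variable with $|\Delta|\le\delta+\|T\|^2$. If $P(\|G-a\|^2\le q)\ge\gamma>0$, then
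$$\big|P(\|S-a\|^2\le q+\Delta)-P(\|G-a\|^2\le q)\big|\le C_\gamma\big(L+\rho^2\delta/V^2\big),$$
where $C_\gamma$ depends only on $\gamma$.

Now let $\Omega=H$ and $\mathrm E\|Y\|^2<\infty$. Write $P_X$ and $\mathrm E_X$ for conditioning on $X_1,\dots,X_n$, and put $e_i=Y_i-m_\oplus(X_i)$. Let $\Sigma_n$ be the conditional covariance of
$$S_n=\sqrt{nh}\,\{\hat l_\oplus(x)-\mathrm E_X\hat l_\oplus(x)\}=\sum_i\sqrt{nh}\,w_ie_i,$$
and let $G_n\sim\mathcal N(0,\Sigma_n)$ given the design. Define $\rho,V,L$ by (3.1) under $P_X$, with $\xi_i=\sqrt{nh}\,w_ie_i$.

**Theorem 1.** Fix any design for which the weights are defined and $\Sigma_n\ne0$. For every ball $B$ with centre $a$ and $P_X(G_n\in B)\ge\gamma$,
$$\big|P_X(S_n\in B)-P_X(G_n\in B)\big|\le C_\gamma L\le C_\gamma\frac{(\operatorname{tr}\Sigma_n+\|a\|^2)^{3/2}}{(\|\Sigma_n\|_{HS}^2+\langle\Sigma_na,a\rangle)^{3/2}}\,(nh)^{3/2}\sum_i|w_i|^3\,\mathrm E_X\|e_i\|^3 .$$
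The constant $C_\gamma$ depends only on $\gamma$.

For the real response $\langle Y,\omega\rangle$, the ratio $\rho/V$ does not depend on $a$. Letting $a\to\pm\infty$ and taking complements then covers all half-lines. With the usual expansions of the conditional bias and variance, this special case gives Theorem 1 of [ISO].

For $N$ i.i.d. summands and $\operatorname{tr}\Sigma=1$, our bound replaces the factor $(\lambda_1\cdots\lambda_6)^{-1/2}$ of [Zalesskii, Sazonov and Ulyanov (1991)] by $\|\Sigma\|_{HS}^{-3}\le\lambda_1^{-3}$, which is never larger. Table 1 summarizes the comparison.

**Table 1.** Normal approximation with $N$ effective summands, unit trace, and bounded moments and centre.

| Result | Sets | Error | Requirement |
|---|---|---|---|
| [ISO] | half-spaces | $o(1)$ | positive variance in the given direction |
| [Zalesskii et al. (1991)] | balls | $N^{-1/2}$ | $\lambda_6$ bounded below |
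| [Ling (2026)] | convex sets in $\mathbb R^d$ | $N^{-1/2}$ | bounded third moment after whitening |
| [Fang and Koike (2024)] | centred balls in $\mathbb R^d$ | $N^{-1/8}$ | $\sum_{j\ge2}\lambda_j^2$ bounded below |
| Theorem 1 | balls of probability $\ge\gamma$ | $N^{-1/2}$ | $\lambda_1$ bounded below |

**Proposition 2.** Let $K$ be uniform, and let $N$ design points lie in its window, symmetrically about $x$. For large $N$ there are conditional error laws with $L\le8N^{-1/2}$ at $a=0$ for which:

(i) for given $\gamma<1$, some centred ball of Gaussian probability at least $\gamma$ has error at least $c_\gamma N^{-1/2}$;

(ii) some centred ball has error at least $cN^{-1/4}$.

Thus the order in Theorem 1 is optimal, and no bound uniform in the radius can have its form.

For unconditional statements, fix $A\ge1$ and $N_x=[x-1/A,x+1/A]$. The conditions below are required for all $u\in N_x$.

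- **(N1)** $X$ has a density with $1/A\le f(u)\le A$.
- **(N2)** $K$ is a bounded symmetric density vanishing outside $[-1,1]$, and $h\le1/A$.
- **(O1)** For some $m_1\in H$ with $\|m_1\|\le A$, we have $\|m_\oplus(u)-m_\oplus(x)-(u-x)m_1\|\le A(u-x)^2$.
- **(O2)** For some fixed unit vector $\omega_0$, we have $\operatorname{Var}(\langle Y,\omega_0\rangle\mid X=u)\ge1/A$.
- **(O3)** $\mathrm E[\|Y-m_\oplus(u)\|^4\mid X=u]\le A$.

(N1), (N2) and (O1) are quantitative forms of the usual smoothing assumptions. (O2) asks for noise in a single direction. (O3) is needed only to estimate the covariance.

We first compare the estimator with its limit law in the model of [ISO]. Put $\kappa_2=\int u^2K(u)\,du$.

**Corollary 1.** Let $Y=m_\oplus(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is centred and independent of $X$, with covariance $C_\varepsilon$. Assume (N1), (N2) and the following:

- $\operatorname{tr}C_\varepsilon=1$, $\|C_\varepsilon\|_{op}\ge1/A$ and $\mathrm E\|\varepsilon\|^3\le A$;
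- on $N_x$, the functions $f$, $\sigma$ and $m_\oplus''$ are $A$-Lipschitz, $1/A\le\sigma\le A$, and $\|m_\oplus''\|\le A$.

Let $Z\sim\mathcal N\big(0,f(x)^{-1}\sigma^2(x)\int K^2\cdot C_\varepsilon\big)$. For every ball $B$ with centre $a$ and $P(Z\in B)\ge\gamma$,
$$\Big|P\Big(\sqrt{nh}\big\{\hat l_\oplus(x)-m_\oplus(x)-\tfrac{\kappa_2}2h^2m_\oplus''(x)\big\}\in B\Big)-P(Z\in B)\Big|\le C(1+\|a\|)^3\big\{(nh)^{-1/2}+h+(nh^7)^{1/2}\big\},$$
where $C$ depends only on $A$, $K$ and $\gamma$.

The bandwidth $h\asymp n^{-1/5}$, which [ISO] exclude, is allowed here.

We turn to confidence regions. Let $\zeta_i$ be independent standard normal multipliers. Let $\hat r_\alpha$ be the $(1-\alpha)$-quantile, given the data, of $\|\sum_i\zeta_iw_i\{Y_i-\hat l_\oplus(x)\}\|$. Define
$$CI_\alpha=\{\omega\in H:\|\omega-\hat l_\oplus(x)\|\le\hat r_\alpha\}.$$

**Theorem 2.** Under (N1), (N2) and (O1)–(O3), for $\alpha\in(0,1)$,
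$$\big|P(m_\oplus(x)\in CI_\alpha)-(1-\alpha)\big|\le C\{(nh)^{-1/2}+nh^5\},$$
where $C$ depends only on $A$, $K$ and $\alpha$. Moreover, $\hat r_\alpha=O_P((nh)^{-1/2})$ as $nh\to\infty$.

The choice $h\asymp n^{-3/11}$ gives coverage error $O(n^{-4/11})$. The conditional covariance may vary arbitrarily with $X$, subject to (O2) and (O3).

Corollary 1 of [ISO] also proposes a spherical region, but it assumes that the Fréchet function grows with an exponent below 2 near its minimizer. In a non-trivial Hilbert space this growth equals $\|\omega-m_\oplus(x)\|^2$, so that assumption cannot hold. Theorem 2 provides a replacement.

## 4. Local Fréchet Regression via RKHS embedding

Let $k$ be a positive definite kernel on $\Omega$ with RKHS $H_k$ and feature map $\Phi(\omega)=k(\cdot,\omega)$. Put
$$d_k(\omega,\omega')=\|\Phi(\omega)-\Phi(\omega')\|,\qquad m^H(u)=\mathrm E[\Phi(Y)\mid X=u],\qquad \hat l^H=\sum_iw_i\Phi(Y_i).$$
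The LFR$^k$ estimator of [ISO] minimizes $\hat\Psi(\omega)=\|\hat l^H-\Phi(\omega)\|^2$. Its population counterpart is the set $\mathcal M^k(x)$ of minimizers of $\Psi(\omega)=\|m^H(x)-\Phi(\omega)\|^2$. These are the conditional Fréchet means for $d_k$.

[ISO] assume $m^H(x)=\Phi(m_\oplus(x))$. We do not, because for a kernel with constant diagonal this identity forces $\mathrm E[\|\Phi(Y)-m^H(x)\|^2\mid X=x]=0$.

Compute $\hat r_\alpha$ from the responses $\Phi(Y_i)$. Inverting pairwise inequalities, as in [Miyazaki (2026)], we set
$$CI^k_\alpha=\{\omega\in\Omega:\hat\Psi(\omega)-\hat\Psi(\omega')\le2\hat r_\alpha d_k(\omega,\omega')\text{ for all }\omega'\in\Omega\}.$$
This set contains every LFR$^k$ estimator and involves only evaluations of $k$. We assume the following.

- **(Q1)** $H_k$ is separable, $\Phi$ is measurable, and $d_k\le A$.
- **(Q2)** $m^H$ satisfies (O1).
- **(Q3)** For some $g\in H_k$ of unit norm, $\operatorname{Var}(g(Y)\mid X=u)\ge1/A$ on $N_x$.

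No compactness, entropy or uniqueness condition is involved.

**Theorem 3.** Assume (N1), (N2), (Q1) and (Q2).

(i) If (Q3) holds, then $\mathcal M^k(x)\subset CI_\alpha^k$ on an event of probability at least $1-\alpha-C\{(nh)^{-1/2}+nh^5\}$, where $C$ depends only on $A$, $K$ and $\alpha$.

(ii) Suppose that $\Psi(\omega)-\Psi(m^k)\ge c\,d_k^2(\omega,m^k)$ for some $m^k\in\Omega$, some $c>0$ and all $\omega$. Then, as $nh\to\infty$,
$$\sup_{\omega\in CI^k_\alpha}d_k(\omega,m^k)=O_P\big((nh)^{-1/2}+h^2\big).$$

Under the identity assumed in [ISO], the condition in (ii) holds with $c=1$ and $m^k=m_\oplus(x)$. Their consistency theorem requires $nh^4\to\infty$, while (ii) gives a rate in $d_k$ under $nh\to\infty$. Rates of this order for the point estimator are familiar [Schötz (2022)].

## 5. Application to Data on Manifolds

Let $\Omega\subset\mathbb R^p$ be compact, and let $k(\omega,\omega')=s^2\exp(-\|\omega-\omega'\|^2/s^2)$ with $s\ge s_0>0$. The factor $s^2$ affects neither the estimator nor $CI^k_\alpha$. Suppose that $Y$ given $X=u$ has a density with respect to a fixed probability measure $\nu$, not a point mass. Suppose also that this density is bounded below and has two uniformly bounded derivatives in $u$. The von Mises model on the torus studied in [ISO] is an example.

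We have $c\|\omega-\omega'\|\le d_k(\omega,\omega')\le\sqrt2\|\omega-\omega'\|$, with $c>0$ independent of $s$. This gives (Q1). Differentiating the integral of $\Phi(\omega)-\Phi(\omega_1)$ against the density, for a fixed $\omega_1$, gives (Q2).

For (Q3), take distinct $\omega_1,\omega_2$ in the support of $\nu$, and let $g$ be the unit vector along $\Phi(\omega_1)-\Phi(\omega_2)$. Then $g$ is $\sqrt2$-Lipschitz and $g(\omega_1)-g(\omega_2)\ge c\|\omega_1-\omega_2\|$, so its conditional variance is bounded below. Hence, under (N1) and (N2), Theorem 3(i) holds with one constant for all $s\ge s_0$.

A six-eigenvalue bound is not uniform here. Expand $\exp(2\langle\omega,\omega'\rangle/s^2)$ in powers. The component of $\Phi(Y)$ of degree one is $p$-dimensional, and all other components have total variance $O(s^{-2})$. For the torus in $\mathbb R^3$, the factor $(\lambda_1\cdots\lambda_6)^{-1/2}$ therefore grows at least like $s^3$.

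## 6. Conclusion

We have strengthened the asymptotic normality of projections of the LFR estimator to a Berry–Esseen bound of optimal order on balls of non-negligible probability. One non-negligible eigenvalue suffices, also when the radius is estimated by the bootstrap.

The results are pointwise in $x$. We have not optimized the dependence on $\gamma$ or on a growing effective rank, and we do not claim that the coverage error in Theorem 2 is the smallest possible. In a general metric space the target is the Fréchet mean for $d_k$, which may differ from that for $d$.

## Appendix: PROOFS

We write $\lesssim$ for inequality up to a constant depending only on the parameters named in the statement and on moment orders $m,M$. The $L^m$ norm is $\|\cdot\|_m$. Fix a smooth even $\varphi:\mathbb R\to[0,1]$, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. We use four standard facts.

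- **(T1)** A real or Hilbert space-valued polynomial $U$ of degree $\le j$ in Gaussian variables or independent signs satisfies $\|U\|_m\le(m-1)^{j/2}\|U\|_2$ for $m\ge2$ [O'Donnell (2014)].
- **(T2)** Independent centred Hilbert space elements with norms at most $\beta$ satisfy $\|\sum\zeta_j\|_m\le C_m\{(\sum\mathrm E\|\zeta_j\|^2)^{1/2}+\beta\}$ [Pinelis (1994)].
- **(T3)** A real Gaussian polynomial $U$ of degree $\le2$ satisfies $P(U\in I)\le C(|I|/\operatorname{sd}U)^{1/2}$ for every interval $I$ [Carbery and Wright (2001)].
- **(T4)** For finite measures $\mu,\nu$ on $\mathbb R$, an interval $I$ of length 1, and $T\ge1$,
$$|\mu(I)-\nu(I)|\le C\int_{-T}^T|\hat\mu-\hat\nu|\,dt+\frac CT\int_{-T}^T|\hat\nu|\,dt.$$

Gaussian polynomials include their $L^2$ limits. Fact (T4) follows by Fourier inversion from Selberg's functions $g^-\le1_I\le g^+$. These have Fourier transforms supported in $[-T,T]$ and satisfy $\int|g^\pm-1_I|\le2\pi/T$ [Vaaler (1985)].

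In A.1–A.3 we replace $a$ by $-a$, which leaves (3.1) unchanged.

### A.1. Gaussian estimates

**Lemma 1.** Let $V=1$ and $P(\|a+G\|^2\le q)\ge\gamma$. There is $c_1=c_1(\gamma)\in(0,1]$ with the following properties.

(a) If $\rho\|y\|\le c_1$ and $W=a+y+G$, then for all $u>0$ and $M\ge1$,
$$P(\|W\|^2\ge q-c_1,\ \langle\Sigma W,W\rangle\le u)\lesssim u^M.$$

(b) If $D$ is a polynomial of degree $\le2$ in variables jointly Gaussian with $G$, then
$$P\big(\,|\|a+G\|^2-q|\le|D|\,\big)\lesssim\|D\|_2.$$

By scaling, (b) holds for general $V$ with $\|D\|_2/V$ on the right.

*Proof.* (a) First take $y=0$ and assume only $V\ge1/2$. Put $F=\|W\|^2$ and $\Gamma=\langle\Sigma W,W\rangle$. By (T3), choose $c=c(\gamma)$ such that $F$ falls in any interval of length $4c$ with probability at most $\gamma/2$. It suffices to treat small $u$.

In an eigenbasis of $\Sigma$, we have $W_j=a_j+\sqrt{\lambda_j}Z_j$ with independent standard normal $Z_j$. Let
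$$\mathcal J=\{j:\lambda_j\le u^{1/4}\},\qquad F_0=\sum_{j\in\mathcal J}W_j^2,\qquad v=\sum_{j\in\mathcal J}(\lambda_j^2+\lambda_ja_j^2).$$

Suppose $v\ge u^{1/4}$, and put $s=u^{-1/2}$. For $j\in\mathcal J$ we have $s\lambda_j^2\le1$, so
$$\mathrm Ee^{-s\lambda_jW_j^2}=(1+2s\lambda_j^2)^{-1/2}\exp\Big(-\frac{s\lambda_ja_j^2}{1+2s\lambda_j^2}\Big)\le e^{-s(\lambda_j^2+\lambda_ja_j^2)/3}.$$
Hence $P(\Gamma\le u)\le\exp(1-u^{-1/4}/3)\lesssim u^M$.

Suppose instead $v<u^{1/4}$. Then $\operatorname{Var}F_0\le4u^{1/4}$, and (T1) gives $P(|F_0-\mathrm EF_0|>c)\lesssim u^M$. This is less than $\gamma/2$ for small $u$. Since $F\ge F_0$, we get $P(\mathrm EF_0-c\le F\le q)>\gamma/2$, and therefore $q>\mathrm EF_0+3c$. On $\{\Gamma\le u\}$ we have $F\le F_0+u^{3/4}\le F_0+c$. So $F\ge q-c$ and $\Gamma\le u$ together force $F_0>\mathrm EF_0+c$, which has probability $\lesssim u^M$.

Now let $V=1$ and $\rho\|y\|\le c_1$. Replacing $a$ by $a+y$ changes $V$ by at most $c_1$. It changes $\|a+G\|^2$ by at most $3c_1$ in $L^1$. By Markov's inequality and (T3),
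$$P(\|a+y+G\|^2\le q)\ge\gamma-3c_1^{1/2}-Cc_1^{1/4}\ge\gamma/2$$
for small $c_1$. The first part, with $\gamma/2$ in place of $\gamma$, now gives (a).

(b) Let $F=\|a+G\|^2$ and $d=\|D\|_2$. We may assume $0<d\le c_1/4$. Let $\nabla$ be the gradient in the underlying standard Gaussian coordinates and $\nabla^*$ its adjoint [Nualart (2006), Chapter 1]. Then
$$|\nabla F|^2=4\Gamma,\qquad \|\nabla^2F\|_{op}\le2,\qquad \|\nabla^*\nabla F\|_2\le4.$$

Put $\Xi=(1+D^2/d^2)\,\varphi(2(F-q)/c_1)$. By (T1), $\Xi$ and $|\nabla\Xi|$ have moments $\lesssim1$. They vanish unless $|F-q|\le c_1$. By (a), the restriction of $|\nabla F|^{-1}$ to that event also has moments $\lesssim1$.

For an interval $I$, let $g(s)=|I\cap(-\infty,s]|$, and let $\Lambda=|\nabla F|^2+\epsilon$. Integration by parts gives
$$\mathrm E\Big[1_I(F)\,\Xi\frac{|\nabla F|^2}{\Lambda}\Big]=\mathrm E\Big[g(F)\Big\{\frac{\Xi\,\nabla^*\nabla F-\langle\nabla\Xi,\nabla F\rangle}{\Lambda}+\frac{2\Xi\,\nabla^2F[\nabla F,\nabla F]}{\Lambda^2}\Big\}\Big]\lesssim|I|.$$
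Letting $\epsilon\downarrow0$ gives $\mathrm E[1_I(F)(1+D^2/d^2)]\lesssim|I|$ whenever $I\subset[q-c_1/2,q+c_1/2]$. The probability in (b) is therefore at most
$$P(|D|>c_1/4)+P(|F-q|\le d)+\sum_{j\ge1,\ 2^jd\le c_1/2}P(|F-q|\le2^jd,\ |D|>2^{j-1}d)\lesssim d+\sum_{j\ge1}2^jd\,4^{-j}.\qquad\square$$

Let $\mathcal H_\Sigma$ be the distribution function of $\|G\|^2$ and $q_\alpha(\Sigma)$ its $(1-\alpha)$-quantile. For a trace class operator $B$, put $\|B\|_*^2=(\operatorname{tr}B)^2+\|B\|_{HS}^2$.

**Lemma 2.** Let $\Sigma\ne0$ and $\Sigma'$ be covariance operators.

(a) If $\mathcal H_\Sigma(s)\ge\gamma$, then $|\mathcal H_{\Sigma'}(s)-\mathcal H_\Sigma(s)|\le C_\gamma\|\Sigma'-\Sigma\|_*/\|\Sigma\|_{HS}$.

(b) $|q_\alpha(\Sigma')-q_\alpha(\Sigma)|\le C_\alpha\|\Sigma'-\Sigma\|_*$.

*Proof.* Scale so that $\|\Sigma\|_{HS}=1$, and put $d=\|\Sigma'-\Sigma\|_*$. Realize the two laws as $\sum\lambda_jZ_j^2$ and $\sum\lambda_j'Z_j^2$, with eigenvalues in decreasing order. The Hoffman–Wielandt inequality $\sum(\lambda_j'-\lambda_j)^2\le\|\Sigma'-\Sigma\|^2_{HS}$ shows that their difference has $L^2$ norm at most $\sqrt2d$. Lemma 1(b) gives (a).

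Chebyshev's inequality gives $|q_\alpha(\Sigma)-\operatorname{tr}\Sigma|\le C_\alpha\|\Sigma\|_{HS}$, and likewise for $\Sigma'$. This proves (b) unless $d$ is small.

For small $d$, choose $s_\pm$ with $\mathcal H_\Sigma(s_\pm)=1-\alpha\pm Cd$. For a suitable $C$, part (a) puts both quantiles in $[s_-,s_+]$, and $s_+\le q_{\alpha/2}(\Sigma)$. Gaussian measures are log-concave [Borell (1974)] and $\{(z,s):\|z\|^2\le s\}$ is convex, so $\log\mathcal H_\Sigma$ is concave. Its slope on $[s_-,s_+]$ is thus at least its slope on $[q_{\alpha/2}(\Sigma),q_{\alpha/4}(\Sigma)]$. The latter is $\gtrsim1$ by Chebyshev's inequality. Hence $s_+-s_-\lesssim d$. $\square$

### A.2. A local Berry–Esseen inequality

In this subsection $\rho\ge1$ and $L\in(0,1]$ are free parameters. For a self-adjoint operator $J$ with $\|J\|_{op}\le1$, put
$$F(z)=\langle Jz,z\rangle,\qquad\Gamma(z)=\langle\Sigma Jz,Jz\rangle,\qquad R(z)=\|z\|^2/\rho^2.$$

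**Lemma 3.** Suppose that
$$\|\Sigma\|_{HS}\le2,\qquad\Gamma(a)\le1,\qquad\operatorname{tr}\Sigma+\|a\|^2\le2\rho^2,\qquad\sum_i\mathrm E\psi(\rho\|\xi_i\|)\le L.$$
Suppose also that, for some $c_0\in(0,1]$ and constants $K_M$,
$$P\big(|F(a+y+G)-q|\le c_0,\ \Gamma(a+y+G)\le u\big)\le K_Mu^M\tag{A-1}$$
for all $M\ge1$, $u\in[L,1]$ and $\rho\|y\|\le c_0$. Then
$$|P(F(a+S)\le q)-P(F(a+G)\le q)|\le CL,$$
where $C$ depends only on $c_0$ and $(K_M)$.

*Proof.* We may assume that $L$ is small. We truncate, split the neighbourhood of the level $q$ according to the size of the gradient, and apply (T4) to each piece with its own frequency cutoff.

**Step 1: truncation and replacement.** Write $G=\sum\eta_i$, where the $\eta_i$ are centred Gaussian with the covariances of the $\xi_i$, and all variables are independent. Put $L_i=\mathrm E\psi(\rho\|\xi_i\|)$.

The function $\psi(\sqrt s)$ is within a factor $3/2$ of a convex function. Jensen's inequality therefore gives $\psi(\rho(\mathrm E\|\xi_i\|^2)^{1/2})\lesssim L_i$. Consequently $\rho^2\mathrm E\|\xi_i\|^2\lesssim L^{2/3}$ and, by (T1), $\mathrm E\psi(\rho\|\eta_i\|)\lesssim L_i$.

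For $\zeta\in\{\xi_i,\eta_i\}$, let $\bar\zeta=\zeta1\{\rho\|\zeta\|\le c_0\}$. Then
$$P(\bar\zeta\ne\zeta)+\rho\|\mathrm E\bar\zeta\|+\rho^2\mathrm E\big[\|\zeta\|^21\{\bar\zeta\ne\zeta\}\big]+\rho^3\mathrm E\|\bar\zeta\|^3\lesssim L_i.\tag{A-2}$$
So we may replace $S$ and $G$ by $\bar S=\sum\bar\xi_i$ and $\bar G=\sum\bar\eta_i$ at cost $O(L)$.

Call a *hybrid* any vector
$$W=a+y+\sum_{j<i}\bar\xi_j+\sum_{j>i}\bar\eta_j,\qquad\rho\|y\|\le c_0.$$
By (A-2) and (T2), $\|R(W)\|_m\lesssim1$.

Let $g$ be smooth, with derivatives of polynomial growth. Denote by $[g]$ the supremum of $|\mathrm ED^jg(W)[e,\dots,e]|$ over all hybrids, $1\le j\le3$ and $\|e\|=1/\rho$. Replace the summands one at a time, and expand $y\mapsto\mathrm Eg(W)$ to second order at $y=0$. Since $\xi_i$ and $\eta_i$ share their first two moments, (A-2) gives
$$|\mathrm Eg(a+\bar S)-\mathrm Eg(a+\bar G)|\lesssim L[g].\tag{A-3}$$

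**Step 2: localization.** Put $\Theta=\Gamma+1/\Gamma+R\in[2,\infty]$. Let $N_*$ be the largest power of 2 not exceeding $L^{-1/300}$. For dyadic $2\le N\le N_*$, define
$$\chi=\varphi(4(F-q)/c_0),\qquad\chi_N=\chi\,\{\varphi(\Theta/N)-\varphi(2\Theta/N)\},\qquad r=\chi\,\{1-\varphi(\Theta/N_*)\}.$$
These functions are nonnegative, and
$$1\{F\le q\}=(1-\chi)1\{F\le q\}+\sum_N\chi_N1\{F\le q\}+r\,1\{F\le q\}.\tag{A-4}$$

As a function of $(F,\Gamma,R)\in\mathbb R\times[0,\infty)^2$, the cutoff $\varphi(\Theta/N)$ is smooth, with partial derivatives of order $j$ bounded by $C_jN^j$. Each of $F,\Gamma,R$ has the form $\langle Bz,z\rangle$ with $\|B\|_{op}\le2$. For $\|e\|=1/\rho$, we thus have $|\langle Bz,e\rangle|\le2R(z)^{1/2}$ and $|\langle Be,e\rangle|\le2$.

For $\rho\|y\|\le c_0$, the variables $\Gamma(a+y+G)$ and $R(a+y+G)$ have moments $\lesssim1$ by (T1). Together with (A-1), this gives, for $N\le N_*$,
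$$P\big(|F(a+y+G)-q|\le c_0,\ \Theta(a+y+G)\ge N/4\big)\lesssim N^{-M}.\tag{A-5}$$

To transfer this to hybrids, take $g=\varphi(2(F-q)/c_0)\{1-\varphi(4\Theta/N)\}$. Its first three derivatives along $e$ are $\lesssim N^3(1+R)^{3/2}$. Starting from $\mathrm Eg(W)$, we make three changes:

- inserting the missing $\bar\eta_i$ costs $O(N^3L^{1/3})$;
- replacing the $\bar\xi_j$ as in (A-3) costs $O(N^3L)$;
- removing the truncation costs $O(L)$.

Since $N^3L^{1/3}\le N^{-97}$, every hybrid satisfies
$$P\big(|F(W)-q|\le c_0/2,\ \Theta(W)\ge N/2\big)\lesssim N^{-97}.\tag{A-6}$$

The first term of (A-4) is a smooth function of $F$ with bounded derivatives. By (A-3), it contributes $O(L)$ to the difference of probabilities.

For the last term, (A-6) and the Cauchy–Schwarz inequality give $[r]\lesssim N_*^{3-97/2}\le1$. Also $\mathrm Er(a+\bar G)\lesssim L$, by (A-5) with $M=300$. Thus $\mathrm Er(a+\bar S)\lesssim L$ by (A-3). It remains to treat the $\chi_N$.

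**Step 3: an oscillatory estimate.** By the chain rule, a derivative of order at most 3 of $\chi_Ne^{\mathrm itF}$ along $e$ is a sum of boundedly many terms $t^jp\,e^{\mathrm itF}$ with $j\le3$. Here
$$p=\hat p(F,\Gamma,R,\ell_1,\ell_2,\ell_3),$$
where the $\ell$'s are the three functionals $\langle Bz,e\rangle$.

Each $p$ vanishes unless $|F-q|\le c_0/2$ and $N/2\le\Theta\le2N$. Multiplying $\hat p$ by the cutoffs $\varphi(\ell/(3\sqrt N))$ therefore does not change $p$. After this, the partial derivatives of $\hat p$ of order $j\ge0$ are bounded by $C_jN^{j+5}$ throughout $\mathbb R\times[0,\infty)^2\times\mathbb R^3$.

Put $T_N=c/(N^3L)$ with a small constant $c$. We claim that, for every such $p$ and every hybrid,
$$|\mathrm Ep(W)e^{\mathrm itF(W)}|\lesssim N^{-4}(1+|t|)^{-5},\qquad|t|\le T_N.\tag{A-7}$$
For $|t|\le N^{16}$ this follows from (A-6). By symmetry in $t$, it remains to prove the bound $O(t^{-6})$ for $N^{16}\le t\le T_N$. Put
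$$\theta=t^{-3/2},\qquad\beta=1/(4t\sqrt N).$$

Let $\zeta_j$, $j\ne i$, be the truncated summands of $W$. Let $\zeta_j'$ be independent copies and $\epsilon_j$ independent signs, and put $z_j=(\zeta_j-\zeta_j')/2$. Replacing $\zeta_j$ by $(\zeta_j+\zeta_j')/2+\epsilon_jz_j$ preserves the law of $W$.

Select each index independently with probability $\theta$. Let $I$ consist of the selected indices with $\rho\|z_j\|\le\beta$. Write
$$W=W_0+U,\qquad U=\sum_{j\in I}\epsilon_jz_j,\qquad\hat C=\sum_{j\in I}z_j\otimes z_j.$$

We first show that $\hat C$ is close to $\theta\Sigma/2$. We have $\mathrm Ez_j\otimes z_j=\operatorname{Cov}(\zeta_j)/2$ and $\sum_j\mathrm E(\rho\|z_j\|)^3\lesssim L$. With (A-2), this gives
$$\rho^2\|\mathrm E\hat C-\theta\Sigma/2\|_{HS}\le C\theta(L^{2/3}+L/\beta)\le\theta/(128N^2),$$
provided $c$ and $L$ are small. The summands of $\rho^2\hat C$ are independent, have norms at most $\beta^2\le t^{-2}$, and have total second moment $\lesssim\theta\beta L\le\theta t^{-2}$. By (T2), $\rho^2\|\hat C-\mathrm E\hat C\|_{HS}$ has $L^m$ norm $\lesssim\theta t^{-1/4}$. Since $N^2\le t^{1/8}$, outside an event of probability $O(t^{-m/8})$ we have
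$$\rho^2\|\hat C-\theta\Sigma/2\|_{HS}\le\theta/(64N^2),\qquad\text{and so}\qquad\|\hat C\|_{HS}\le2\theta.\tag{A-8}$$

Condition on everything except $(\epsilon_j)_{j\in I}$, and assume (A-8). Expectations and norms in the rest of this step refer to these signs. Consider the condition
$$1/(4N)\le\Gamma(W_0)\le4N,\qquad R(W_0)\le4N.\tag{A-9}$$

*Suppose that (A-9) fails.* The function $\Gamma^{1/2}$ is a seminorm, so $p(W)\ne0$ implies
$$\Gamma(U)\ge1/(25N)\quad\text{or}\quad|\langle U,W_0/\|W_0\|\rangle|\ge1/2,$$
where the second alternative is needed only if $R(W_0)>4N$. Now $\mathrm E\Gamma(U)=\operatorname{tr}(J\Sigma J\hat C)\le4\theta$, and the inner product has variance at most $2\theta$. By (T1), $P(p(W)\ne0)\lesssim(N\theta)^m\le t^{-m}$.

*Suppose that (A-9) holds.* For each of the three operators $B$,
$$\langle BW,W\rangle-\mathrm E\langle BW,W\rangle=2\langle BW_0,U\rangle+Q_B,\qquad Q_B=\sum_{j,l\in I,\ j\ne l}\epsilon_j\epsilon_l\langle Bz_j,z_l\rangle.$$
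Here $\|Q_B\|_2^2\le2\operatorname{tr}(B\hat CB\hat C)\lesssim\theta^2$. By (A-8) and (A-9),
$$\|\langle BW_0,U\rangle\|_2^2=\langle\hat CBW_0,BW_0\rangle\lesssim\theta\{\langle\Sigma BW_0,BW_0\rangle+1\}\lesssim N\theta.$$
Indeed, $\langle\Sigma BW_0,BW_0\rangle$ equals $\Gamma(W_0)$ for $B=J$. It is at most $4\Gamma(W_0)$ for $B=J\Sigma J$, and at most $2R(W_0)$ for $B=\rho^{-2}\mathrm{Id}$. The $\ell$'s have variance $\lesssim\theta$.

Let $v$ be the vector of the six arguments of $\hat p$ at $W$. We have shown that
$$N\|v-\mathrm Ev\|_2+t\|Q_J\|_2\lesssim N^{3/2}t^{-3/4}+t^{-1/2}\lesssim t^{-1/2}.$$
Expand $\hat p(v)e^{\mathrm is}$ to order $m-1$ about $(\mathrm Ev,0)$, and evaluate at $s=tQ_J$. By (T1),
$$p(W)e^{\mathrm itQ_J}=\Pi+\mathcal R,\qquad\|\Pi\|_2\lesssim N^5,\qquad\|\mathcal R\|_1\lesssim N^5t^{-m/2},$$
where $\Pi$ is a polynomial of degree at most $2m$ in the signs.

Up to a constant of modulus one, the remaining factor of $e^{\mathrm itF(W)}$ is
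$$\mathcal E=\prod_{j\in I}(\cos b_j+\mathrm i\epsilon_j\sin b_j),\qquad b_j=2t\langle JW_0,z_j\rangle.$$
The choice of $\beta$ gives $|b_j|\le1$. By (A-8) and (A-9),
$$\sum_jb_j^2=4t^2\langle\hat CJW_0,JW_0\rangle\ge4t^2\Big(\frac\theta{8N}-\frac\theta{16N}\Big)\ge\frac{t^{1/4}}4.$$
The part of $\mathcal E$ of degree at most $2m$ has squared $L^2$ norm
$$\sum_{|\mathcal J|\le2m}\ \prod_{j\in\mathcal J}\sin^2b_j\prod_{j\in I\setminus\mathcal J}\cos^2b_j\le4^m\prod_{j\in I}\big(1-\tfrac12\sin^2b_j\big)\le4^me^{-t^{1/4}/16}.$$
By orthogonality, only this part contributes to $\mathrm E[\Pi\mathcal E]$.

Collecting the cases bounds the left side of (A-7) by $O(N^5t^{-m/8})$. Taking $m=56$ proves (A-7).

**Step 4: summation.** Let $\mu_N$ and $\nu_N$ be the laws of $F(a+\bar S)$ and $F(a+\bar G)$, weighted by $\chi_N(a+\bar S)$ and $\chi_N(a+\bar G)$ respectively. For $|t|\le T_N$, (A-3) and (A-7) give
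$$|\hat\mu_N(t)-\hat\nu_N(t)|\lesssim LN^{-4}(1+|t|)^{-2}.$$
Given $\bar\eta_1$, the vector $a+\bar G$ is a hybrid. So (A-7) with $p=\chi_N$ also gives $|\hat\nu_N(t)|\lesssim N^{-4}(1+|t|)^{-5}$.

Both measures are supported in $[q-1/2,q+1/2]$. Applying (T4) to $[q-1,q]$ yields
$$|\mu_N(-\infty,q]-\nu_N(-\infty,q]|\lesssim LN^{-4}+N^{-4}/T_N\lesssim L/N.$$
Summing over dyadic $N$ completes the proof. $\square$

### A.3. Proposition 1 and Theorem 1

Scale so that $V=1$; then $\rho\ge1$. Put $L'=8(L+\rho^2\delta)$, which we may assume is small. The event $\{\|a+S\|^2\le q+\Delta\}$ lies between the two events
$$\{\|a+S\|^2\pm\|T\|^2\le q\mp\delta\}.$$
We apply Lemma 3 to the pairs $(\xi_i,\tau_i)$, with centre $(a,0)$, operator $J=\mathrm{Id}\oplus(\pm\mathrm{Id})$, level $q\mp\delta$, and parameters $\rho$ and $L'$.

Let $(G,G')$ be the corresponding Gaussian pair. Its cross-covariance has squared Hilbert–Schmidt norm at most $\|\Sigma\|_{op}\delta\le\delta$. So its joint covariance has Hilbert–Schmidt norm at most $1+\delta\le2$. The bounds on $\Gamma(a,0)$ and on the trace are immediate. The Lyapunov sum is at most $L'$, because $\psi(u+v)\le8\{\psi(u)+v^2\}$.

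To verify (A-1), take $c_0=c_1/4$. Let $(z,z')=(a+y+G,\,y'+G')$, where $\rho\|(y,y')\|\le c_0$. For $u\ge L'\ge\delta$, (T1) gives $P(\|G'\|>c_0)\lesssim u^M$. Outside this event, $\|z'\|\le2c_0$. Then $|F(z,z')-(q\mp\delta)|\le c_0$ implies
$$\|z\|^2\ge q-\delta-2c_0\ge q-c_1.$$
Moreover, $\Gamma(z,z')^{1/2}\ge\langle\Sigma z,z\rangle^{1/2}-\sqrt\delta\|z'\|$, so $\Gamma(z,z')\le u$ implies $\langle\Sigma z,z\rangle\le4u$. Lemma 1(a) now gives (A-1).

By Lemma 3, the two bounding events have probabilities
$$P\big(\|a+G\|^2\pm(\|G'\|^2+\delta)\le q\big)+O(L').$$
Lemma 1(b), with $D=\|G'\|^2+\delta$, shows that both equal $P(\|a+G\|^2\le q)+O(L')$. This proves Proposition 1.

Theorem 1 is the case $\delta=0$ under $P_X$, since the $e_i$ are conditionally independent and centred. $\square$

### A.4. Proposition 2

Here $w_i=1/N$ in the window. By scale invariance we may take $S_n=N^{-1/2}\sum e_i$.

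(i) Let the $e_i$ be real signs, so that $L=N^{-1/2}$. By Stirling's formula, $|S_n|$ has an atom of mass $\gtrsim N^{-1/2}$ within $O(N^{-1/2})$ of the $(1+\gamma)/2$-quantile of $|G_n|$. The law of $|G_n|$ is continuous. So either the ball whose radius is this atom, or a slightly smaller one, has the stated error.

(ii) Let $e_i=\epsilon_iv_0+\epsilon_i'v_i$, with independent signs and orthonormal $v_0,\dots,v_N$. Then $\rho^2=2$, $V\ge1$ and $L\le8N^{-1/2}$. We always have $\|S_n\|^2\ge1$, whereas $\|G_n\|^2=Z_0^2+\chi_N^2/N$ with independent terms. Hence
$$P\big(\|G_n\|^2\le1-\tfrac12N^{-1/2}\big)\ge P\big(\chi_N^2/N\le1-N^{-1/2}\big)\,P\big(Z_0^2\le\tfrac12N^{-1/2}\big)\gtrsim N^{-1/4}.\qquad\square$$

### A.5. Corollary 1

We first record bounds on the weights, which use only (N1) and (N2). Put $U_i=(X_i-x)/h$ and $M_{lj}=(nh)^{-1}\sum_iK^l(U_i)U_i^j$. Then
$$w_i=\frac{K(U_i)(M_{12}-M_{11}U_i)}{nh(M_{10}M_{12}-M_{11}^2)},\qquad\operatorname{Var}M_{lj}\lesssim(nh)^{-1}.$$
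The expectation of the matrix $(M_{1,j+l})_{j,l=0,1}$ dominates $A^{-1}\operatorname{diag}(1,\kappa_2)$.

By Chebyshev's inequality there is a design event $\mathcal A$ with $P(\mathcal A^c)\lesssim(nh)^{-1}$ on which $M_{10}M_{12}-M_{11}^2\gtrsim1$ and $O(nh)$ points lie in the window. Since $\sum w_i=1$, on $\mathcal A$ we have
$$|w_i|\lesssim(nh)^{-1}1\{|U_i|\le1\},\qquad\sum_i|w_i|\lesssim1,\qquad nh\sum_iw_i^2\asymp1.\tag{A-10}$$

In the setting of the corollary, the statistic is $S_n+b$ with $b$ determined by the design. Also $G_n$ has the conditional law of $\lambda Z$, where
$$\lambda^2=\frac{f(x)\,nh\sum_iw_i^2\sigma^2(X_i)}{\sigma^2(x)\int K^2}.$$
On $\mathcal A$, Taylor's formula gives $\|b\|\lesssim\sqrt{nh}\,(h^2|\sum w_iU_i^2-\kappa_2|+h^3)$.

Each $M_{lj}$ is within $O((nh)^{-1/2}+h)$ of $f(x)\int K^l(u)u^j\,du$ in $L^2$. The quantities $\sum w_iU_i^2$ and $nh\sum w_i^2$ are rational functions of the $M_{lj}$, whose denominators are bounded below on $\mathcal A$. At the limiting moments they equal $\kappa_2$ and $\int K^2/f(x)$. Hence $\eta=\|b\|+|\lambda-1|$ satisfies
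$$\mathrm E[\eta1_{\mathcal A}]\lesssim(nh)^{-1/2}+h+(nh^7)^{1/2}.$$

Fix a design in $\mathcal A$ with $\eta\le1$. The polynomial $\|\lambda Z+b-a\|^2-\|Z-a\|^2$ has $L^2$ norm $\lesssim(1+\|a\|)\eta$. By Lemma 1(b),
$$|P_X(\lambda Z+b\in B)-P(Z\in B)|\le C(1+\|a\|)\eta.$$
If the right side is at most $\gamma/2$, Theorem 1 applies to the ball $B-b$. By (A-10) it gives the error $O((1+\|a\|)^3(nh)^{-1/2})$. For all other designs in $\mathcal A$, we have $(1+\|a\|)\eta\gtrsim1$, and the trivial bound 1 suffices. Taking expectations finishes the proof. $\square$

### A.6. Theorem 2

For the coverage bound we may assume that $nh$ is large and $nh^5$ is small. Then $h^2\le(nh)^{-1/2}$. Work under $P_X$ on $\mathcal A$, and write
$$\sqrt{nh}\{\hat l_\oplus(x)-m_\oplus(x)\}=b+S_n.$$
By (A-10) and (O1)–(O3),
$$\|b\|^2\lesssim nh^5,\qquad\operatorname{tr}\Sigma_n\lesssim1,\qquad\|\Sigma_n\|_{HS}\gtrsim1,\qquad\sum_i\mathrm E_X\|\xi_i\|^3\lesssim(nh)^{-1/2}.$$
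Put $q=q_\alpha(\Sigma_n)$.

*The bias.* For an independent sign $\epsilon$, the norms $\|b+G_n\|$ and $\|\epsilon b+G_n\|$ have the same law. Lemma 2(a) gives $\mathcal H_{\Sigma_n+b\otimes b}(q)=1-\alpha+O(\|b\|^2)$.

Split $G_n$ into $m$ i.i.d. Gaussian summands, and apply Proposition 1 with $\delta=0$ to these summands and $\epsilon b$. The Lyapunov sum is $\lesssim m^{-1/2}+\|b\|^2$. Letting $m\to\infty$ yields
$$P_X(\|b+G_n\|^2\le q)=1-\alpha+O(nh^5)\ge(1-\alpha)/2.\tag{A-11}$$

*The estimated radius.* Put $p_i=nh\,w_i^2$. Then $nh\,\hat r_\alpha^2=q_\alpha(\hat\Sigma)$, where $\hat\Sigma=\sum_ip_i\{Y_i-\hat l_\oplus(x)\}^{\otimes2}$. Write
$$Y_i-\hat l_\oplus(x)=e_i+d_i-S_0,\qquad S_0=\sum_jw_je_j.$$
Here $d_i$ depends only on the design, and $\|d_i\|\lesssim h$ when $w_i\ne0$. Let
$$S_1=\sum_ip_ie_i,\qquad M=\sum_ip_i\{e_i\otimes e_i-\mathrm E_Xe_i\otimes e_i+e_i\otimes d_i+d_i\otimes e_i\}.$$
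Then
$$\hat\Sigma-\Sigma_n=M-S_0\otimes S_1-S_1\otimes S_0+\sum_ip_i(d_i-S_0)^{\otimes2}.$$

Use Lemma 2(b) and the inequality $\|M\|_*\le(nh)^{-1/2}+(nh)^{1/2}\|M\|_*^2$. This gives
$$|q_\alpha(\hat\Sigma)-q|\lesssim(nh)^{-1/2}+\|T_0\|^2,\qquad T_0=\big((nh)^{1/4}\operatorname{tr}M,\ (nh)^{1/4}M,\ S_0,\ S_1\big).$$
The vector $T_0$ is a sum of centred Hilbert space elements, the $i$th being a function of $e_i$. By (O3) and (A-10), $\mathrm E_X\|T_0\|^2\lesssim(nh)^{-1/2}$.

Apply Proposition 1 with centre $-b$, a constant multiple of $T_0$ as $T$, $\delta\asymp(nh)^{-1/2}$ and $\Delta=q_\alpha(\hat\Sigma)-q$. Together with (A-11), it gives
$$P_X(m_\oplus(x)\in CI_\alpha)=1-\alpha+O\big((nh)^{-1/2}+nh^5\big).$$
Averaging over the design, with $P(\mathcal A^c)\lesssim(nh)^{-1}$, proves the coverage bound.

Finally, Markov's inequality gives $nh\,\hat r_\alpha^2\le\operatorname{tr}\hat\Sigma/\alpha$, and $\mathrm E_X\operatorname{tr}\hat\Sigma\lesssim1$ on $\mathcal A$. Hence
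$$\hat r_\alpha=O_P((nh)^{-1/2}),\qquad\|\hat l_\oplus(x)-m_\oplus(x)\|=O_P((nh)^{-1/2}+h^2).\tag{A-12}$$
These two bounds use neither (O2) nor the smallness of $nh^5$. $\square$

### A.7. Theorem 3

Under (Q1), the response $\Phi(Y)$ satisfies (O3) with constant $A^4$. Conditions (Q2) and (Q3) are (O1) and (O2) for this response. Put $E_n=\|\hat l^H-m^H(x)\|$. Expanding the squares gives
$$\big|\{\hat\Psi(\omega)-\hat\Psi(\omega')\}-\{\Psi(\omega)-\Psi(\omega')\}\big|\le2E_n\,d_k(\omega,\omega').$$

On the event $\{E_n\le\hat r_\alpha\}$, every minimizer of $\Psi$ therefore belongs to $CI^k_\alpha$. Theorem 2 gives (i).

For (ii), take $\omega\in CI_\alpha^k$ and $\omega'=m^k$. Then
$$c\,d_k^2(\omega,m^k)\le2(\hat r_\alpha+E_n)\,d_k(\omega,m^k),$$
and (A-12) gives the stated rate. $\square$
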